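# Optimal Convergence Rates and the Value of Pruning in Motion Planning for Lipschitz Systems with Smooth Optimal Controls

Claude

*Autonomous unpublished manuscript*

## Abstract

Planners that sample the control space need no steering function, and Papadopoulos, Kurniawati and Patrikalakis (2014) bounded the convergence rate of the simplest one. Their bound gives a cost error that decays only logarithmically in the number $N$ of samples, but it does not involve the state dimension $n$. We determine how far this can be improved. We assume bounded Lipschitz dynamics, a Lipschitz terminal cost, a bounded horizon, a fixed control dimension, and an optimal control with positive clearance and a bounded derivative of order $s\ge1$. For the $\ell_p$ state norm, $1\le p\le2$, and every $n\ge2$, the worst-case number of simulator queries needed for a small error $\epsilon$ is

$$\exp\Theta\big(n\log(1+k/n)\big),\qquad k=\epsilon^{-1/(s+1-1/p)}.$$

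The lower bound holds for all randomized planners, even with a steering function. The upper bound is attained by forward propagation with pruning. Planners that choose controls without looking at states or costs have optimal error $\Theta((\log N)^{-s})$. Pruning improves on this order uniformly in the dimension exactly when the norm has nontrivial Rademacher type.

## 1 Introduction

This paper concerns the effort needed to find a nearly optimal trajectory for a robot with many state variables. Given the dynamics, the obstacles, a goal region and a cost, a planner must return a collision-free trajectory to the goal whose cost is within $\epsilon$ of the minimum.

Papadopoulos et al. (2014) analyzed a planner that repeatedly applies a random input at a uniformly chosen node of a tree. They assumed that the dynamics and cost are Lipschitz in the $\ell_1$ norm and that the optimal control is twice differentiable. With $m$ inputs, their argument uses $O(1/\epsilon)$ milestones, each requiring an input from a set of probability of order $\epsilon^m$. After tuning the integration time, it gives error $O((\log N)^{-1/(m+1)})$.

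This rate is slow, but it is the same in every state dimension. Those authors suggested pruning as a way to accelerate it, and left open both the rate under pruning and the design of an efficient planner. We ask how fast any planner can be, and what pruning contributes.

Our contributions, under Assumptions A1–A3 of Section 3, are the following.

- We determine the logarithm of the optimal number of queries in $\ell_p^n$, $1\le p\le2$, up to a constant factor and simultaneously in $n$ and $\epsilon$ (Theorems 1 and 2). The best error that can be guaranteed independently of $n$ is $\Theta((\log N)^{-(s+1-1/p)})$. A state dimension of order $\log N$ already forces this rate.
- We determine the optimal rate of *blind* planners, whose controls do not depend on observed states or costs (Theorem 3). We characterize the norms for which a better dimension-free rate is possible (Theorem 4).
- Assuming Gap-ETH, we show that the same exponent limits the running time when the problem is given by explicit formulas (Theorem 5).

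For twice differentiable controls ($s=2$), the optimal dimension-free errors have the following orders.

| State norm | Best blind planner | Best planner |
|---|---|---|
| $\ell_1$ or $\ell_\infty$ | $(\log N)^{-2}$ | $(\log N)^{-2}$ |
| $\ell_p$, $1<p<2$ | $(\log N)^{-2}$ | $(\log N)^{-(3-1/p)}$ |
| $\ell_p$, $2\le p<\infty$ | $(\log N)^{-2}$ | $(\log N)^{-5/2}$ |

In the norm used by Papadopoulos et al., the exponent $1/(m+1)$ can therefore be raised to $2$, and no further.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 describes the planner. Section 5 contains the upper and lower bounds, Section 6 treats explicit problems, and Section 7 concludes.

## 2 Related Work

The asymptotically optimal planners of Karaman and Frazzoli (2011) rely on a steering function. Papadopoulos et al. (2014) and, independently, Li et al. (2016) showed that forward propagation suffices. Later analyses obtain faster convergence by covering the state space. The bounds of Kleinbort et al. (2020) for AO-RRT involve volumes of balls in the state-cost space, and Paden and Frazzoli (2016) prune on a grid of states. These estimates deteriorate exponentially with $n$.

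The closest recent work is by Deshpande and How (2026), who give finite-sample guarantees for differentially flat systems. They use metric entropy to show that a tree covering a whole class of trajectories must be exponentially large in the horizon. Their pruned tree is polynomial in the horizon, with the state dimension in the exponent. Our bound for blind planners is a packing argument of the same kind. Our main lower bound applies to all planners, and our analysis of pruning remains effective as $n\to\infty$.

For stochastic control, Chow and Tsitsiklis (1989) proved query lower bounds in fixed dimension. Kearns et al. (2002) gave bounds for Markov decision processes that do not depend on the number of states. We know of no earlier matching bounds under the present assumptions.

Several of our tools are classical.

- Encoding a smooth function by local polynomials goes back to Kolmogorov and Tikhomirov (1959).
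- Hiding a small well in a Lipschitz objective is standard (Nemirovski and Yudin, 1983).
- The gain $1-1/p$ in the exponent comes from Maurey's empirical method (Pisier, 1981), in the multiscale form used for convex hulls by Ball and Pajor (1990) and Carl et al. (1999).
- Shirikyan (2008) used the entropy of reachable sets to disprove exact controllability.

The new steps are to carry Maurey's gain through a nonlinear flow that is only Lipschitz, to design a pruning rule that loses none of it, and to construct systems for which the resulting bound is sharp.

## 3 Problem Definition

Fix integers $m,s\ge1$ and reals $L\ge2$, $\alpha\ge1$ and $0<\delta\le1/4$. The control space is $U=[0,1]^m$, with the maximum norm $|\cdot|$. The state space is a finite-dimensional real normed space $X$.

A *trajectory* is a measurable function $\phi:[0,T]\to U$ with $0\le T\le1$. Its *path* solves

$$\dot\gamma(t)=f(\gamma(t),\phi(t)),\qquad\gamma(0)=0.\tag{1}$$

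The trajectory is *admissible* if its path stays in $S_{\rm free}$ and ends in $S_{\rm goal}$. Its cost is $D(\gamma(T))$. Time and running costs can be included as state coordinates. An *$\epsilon$-solution* is an admissible trajectory whose cost exceeds the minimum by at most $\epsilon$.

We use quantitative versions of the assumptions of Papadopoulos et al., with a bound on $f$ added.

- **A1.** $\|f(x,u)\|\le L$ and $\|f(x,u)-f(y,v)\|\le L(\|x-y\|+|u-v|)$.
- **A2.** $D:X\to\mathbb R$ is $L$-Lipschitz.
- **A3.** Some optimal trajectory $\phi^*:[0,T_g]\to U$ is $s$ times differentiable, with $|(\phi^*)^{(s)}|\le\alpha$. All points within $\delta$ of its path are in $S_{\rm free}$, and all points within $\delta$ of its endpoint are in $S_{\rm goal}$.

A planner knows $X$ and the constants above, and may make two kinds of *query*. A propagation applies a constant input at a chosen state for a chosen time, and reports the endpoint and whether the motion is collision free. An evaluation at $x$ reports $D(x)$ and whether $x\in S_{\rm goal}$.

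Let $N(X,\epsilon)$ be the least number of queries with which some randomized planner finds an $\epsilon$-solution with probability at least $2/3$, on every problem satisfying A1–A3.

A normed space has *type $p\in[1,2]$ with constant $\tau\ge1$* if

$$\mathbb E\Big\|\sum_i\pm x_i\Big\|^p\le\tau^p\sum_i\|x_i\|^p\tag{2}$$

for all finite families $(x_i)$, where the signs are independent and uniform. Every space has type $1$ with $\tau=1$. For $1\le p\le2$, the space $\ell_p$ has type $p$ with $\tau=1$. Given $p$ and an integer $n\ge1$, we write

$$\theta=1-\frac1p,\qquad\beta=s+\theta,\qquad k=\epsilon^{-1/\beta},\qquad\Lambda=n\log(1+k/n).$$

We will use the elementary bounds

$$\max\Big\{\log(1+k),\ \frac{k}{1+k/n}\Big\}\le\Lambda\le k.\tag{3}$$

Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $m,s,L,\alpha,p,\tau$. All results hold for $\epsilon\le\epsilon_0$, where $\epsilon_0\le\delta$ depends only on these parameters and $\delta$. None of these constants depends on $n$.

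## 4 A Planner that Prunes at Every Time Scale

Merging two nearby nodes introduces an error, and these errors accumulate along a path. Our planner therefore uses large pruning radii at a few times and small radii at the others. With the small radii, it compares only nodes that have a recent common ancestor.

In this section and in Sections 5.1 and 5.2, $X$ has dimension $n$ and type $p$ with constant $\tau$.

### 4.1 Algorithm Description

Let $\Delta=2^{-J}$ be the largest power of two not exceeding $\epsilon/C_0$, where $C_0$ is a large constant fixed in Lemma 3. Put

$$R_j=\Delta\,2^{-3j/2},\qquad j_0=\min\big\{J,\ \lceil2\beta\log_2(1+k/n)\rceil\big\}.$$

A dyadic interval $I\subset[0,1]$ of *level* $j$ has length $|I|=2^{-j}$. Only levels $0,\dots,J$ are used.

Let $\mathcal P$ be the space of $\mathbb R^m$-valued polynomials of degree less than $s$. Write $|P|_I=\sup_I|P|$ and $\alpha'=2^{s+2}\alpha$. Inside the ball

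$$\{Q\in\mathcal P:\ |Q|_I\le\alpha'|I|^s\}$$

choose a finite set $\mathcal A(I)$ such that each point of the ball is within $\alpha|I|^s$ of it. All these sets can be obtained by rescaling one of them, so they have a common constant size $A$.

Let $\operatorname{clip}$ be the coordinatewise projection onto $U$. A node stores a state and the trajectory that reached it. The following procedure extends a set $B$ of nodes across the interval $I$, using controls near the polynomial $P$.

```
Algorithm 1: Grow(B, I, P)          (I = [t0,t1] has level j)

1  if j ≥ j0 and B does not have exactly one node:
       return the union of Grow({x}, I, P) over x in B
2  if j = J:
       propagate the node of B with input clip(P(t0)) for time Δ
       return the new node if the motion is collision free, else ∅
3  for I' = left half of I, then I' = right half of I:
4      B ← union of Grow(B, I', P+Q) over Q in 𝒜(I')
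5  return a maximal subset of B with states pairwise more than R_j apart
```

The duration $T_g$ is unknown, so the planner tries each $T\in\{0,\Delta,\dots,1\}$. It runs $\mathrm{Grow}(\{\text{root}\},[0,1],0)$ for the dynamics $Tf$, which amounts to using integration time $T\Delta$ for $f$. It evaluates all returned nodes and outputs the cheapest one in the goal. Note that $Tf$ also satisfies A1.

### 4.2 Complexity

Line 5 can be executed greedily, with a number of distance computations quadratic in the size of $B$. Apart from the queries, the planner therefore performs a number of arithmetic operations and norm evaluations that is polynomial in $n$, in $1/\epsilon$ and in the number of queries. It remains to count the queries.

## 5 Analysis

We first show that pruning preserves a nearly optimal trajectory. We then bound the number of nodes that survive pruning, which gives the convergence rate. After that we construct problems on which no planner does better, and compare with planners that do not observe the state.

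### 5.1 Optimality

By Grönwall's inequality, paths $\gamma,\tilde\gamma$ driven by $\phi,\tilde\phi$ satisfy, for $t\ge t_0$,

$$\|\gamma(t)-\tilde\gamma(t)\|\le e^{L(t-t_0)}\big(\|\gamma(t_0)-\tilde\gamma(t_0)\|+\sup|\phi-\tilde\phi|\big).\tag{4}$$

For $P\in\mathcal P$ put $\hat P(t)=\operatorname{clip}P(\Delta\lfloor t/\Delta\rfloor)$. We ignore the values of controls at finitely many times. With this convention, $|\hat P-\hat Q|\le|P-Q|_I$ on every dyadic interval $I$.

**Definition 1.** A *labelling* of $(I,P)$ assigns a polynomial $P_{I'}$ to each dyadic $I'\subset I$. We require that $P_I=P$, and that $P_{I'}-P_{I''}\in\mathcal A(I')$ whenever $I'$ is a half of $I''$.

The labelling *generates* the control $u$ that equals $\hat P_{I'}$ on each interval $I'$ of level $J$. The set of generated controls is $W(I,P)$. We write $u^{(q)}$ for the control that equals $\hat P_{I'}$ on each $I'$ of length $2^{-q}|I|$, and put $u^{(q)}=u$ if this length is less than $\Delta$.

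**Lemma 1.** *Let $\phi:[0,1]\to U$ satisfy $|\phi^{(s)}|\le\alpha$. Some labelling of $([0,1],0)$ satisfies*

$$\sup|\phi-u^{(q)}|\le C(2^{-sq}+\Delta)\qquad(0\le q\le J).$$

*Proof.* We choose the labels so that $|\phi-P_I|_I\le2\alpha|I|^s$. This holds at the root because $\alpha\ge1$.

Suppose it holds for $I$, and let $I'$ be a half of $I$. The Taylor polynomial $F\in\mathcal P$ of $\phi$ at an endpoint of $I'$ satisfies $|\phi-F|_{I'}\le\alpha|I'|^s$. Hence $|F-P_I|_{I'}\le\alpha'|I'|^s$. Choose $Q\in\mathcal A(I')$ within $\alpha|I'|^s$ of $F-P_I$, and set $P_{I'}=P_I+Q$. This completes the construction.

The Taylor polynomial of $\phi$ at $0$ is bounded by $1+\alpha$ on $[0,1]$, so its coefficients are bounded. It follows that $|\phi'|\le C$. Sampling $\phi$ at multiples of $\Delta$ thus changes it by at most $C\Delta$. Finally, clipping does not increase the distance to a point of $U$. ∎

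**Lemma 2.** *Let $u\in W([0,1],0)$ have path $\gamma$, and suppose all points within $4e^L\Delta$ of this path are in $S_{\rm free}$. Then $\mathrm{Grow}(\{\mathrm{root}\},[0,1],0)$ returns a node within $4e^L\Delta$ of $\gamma(1)$.*

*Proof.* Fix a labelling that generates $u$. Let $\sigma(I)$ be the sum of the pruning radii of all dyadic subintervals of $I$ of level less than $J$, including $I$ itself when its level is less than $J$. Then

$$\sigma([0,1])=\sum_{j<J}2^jR_j<4\Delta.$$

We prove the following claim by induction from level $J$ to level $0$. Let $I=[t_0,t_1]$, and let $\xi\ge0$ satisfy $\xi+\sigma(I)\le4\Delta$. If $B$ has a node within $e^{Lt_0}\xi$ of $\gamma(t_0)$, then $\mathrm{Grow}(B,I,P_I)$ returns a node within $e^{Lt_1}(\xi+\sigma(I))$ of $\gamma(t_1)$.

If line 1 applies, pass to the call for that node. At level $J$, the input applied is $u$. By (4), the motion stays within $e^{Lt}\xi$ of $\gamma(t)$, so it is collision free and the claim holds.

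At a level $j<J$, line 4 tries the correct label on each half of $I$. Applying the claim to the two halves in turn gives a node within $e^{Lt_1}(\xi+\sigma(I)-R_j)$ of $\gamma(t_1)$. By maximality, line 5 keeps a node within $R_j$ of this one. This proves the claim.

The lemma is the case $I=[0,1]$, $\xi=0$. ∎

**Lemma 3.** *If $C_0$ is large enough, the planner returns an $\epsilon$-solution to every problem satisfying A1–A3.*

*Proof.* Take $T=\Delta\lfloor T_g/\Delta\rfloor$ and $\phi(t)=\phi^*(Tt)$. Then $|\phi^{(s)}|\le\alpha$. Under $Tf$, the control $\phi$ follows the optimal path and stops within $L\Delta$ of its endpoint.

By Lemma 1 and (4), some generated control has a path within $C\Delta$ of the path of $\phi$. For large $C_0$, the clearance $\delta\ge\epsilon$ allows us to apply Lemma 2. We obtain a node within $C\Delta\le\epsilon/L$ of the optimal endpoint. It lies in the goal by A3, and its cost is within $\epsilon$ of the optimum by A2. ∎

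### 5.2 The Entropy Approach

Let $H(Z,r)$ be the logarithm of the least number of sets of diameter at most $r$ that cover $Z$. A subset of $Z$ with pairwise distances greater than $r$ has at most $e^{H(Z,r)}$ points.

We will show that for $p>1$ there are far fewer distinguishable states than distinguishable controls. The starting point is a standard consequence of Maurey's method, proved in Appendix A.

**Lemma 4.** *Let $K=2^q$ with $q\ge0$ an integer, and let $G\ge1$. Let $V_1,\dots,V_l$ be nonempty subsets of the unit ball of a space of type $p$ with constant $\tau$, with $\#V_i\le KG^i$. Then*

$$H\Big(\sum_{i=1}^l2^{-i}\operatorname{conv}V_i,\ 12\tau K^{-\theta}\Big)\le C_GK,$$

*where $C_G$ depends only on $G$.*

Fix a dyadic interval $I=[t_0,t_1]$ of length $\ell$, a polynomial $P$, a state $x$ and a time $t_*\in I$. For $u\in W(I,P)$ and continuous $y:I\to X$, define

$$\Pi_uy(t)=x+\int_{t_0}^tf(y(t'),u(t'))\,dt'.$$

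The path $\gamma_u$ that starts at $x$ at time $t_0$ is the fixed point of $\Pi_u$. With $\lambda=16L$, we use the norm

$$\|y\|_*^p=\frac1\ell\int_Ie^{-p\lambda t}\|y(t)\|^p\,dt+\lambda^{-p}e^{-p\lambda t_*}\|y(t_*)\|^p.$$

Integrating (2) shows that this norm has type $p$ with constant $\tau$. Also,

$$\|y\|_*\le2\sup_I\|y\|,\qquad\|y(t_*)\|\le\lambda e^\lambda\|y\|_*.\tag{5}$$

We first freeze the state argument of $f$.

**Lemma 5.** *For each continuous $y:I\to X$, the set $\mathcal F=\{\Pi_uy:u\in W(I,P)\}$ satisfies, in the norm $\|\cdot\|_*$,*

$$H(\mathcal F,r)\le C(\ell^{s+1}/r)^{1/\beta}\qquad(r>0).$$

*Proof.* Let $K=2^q$. Fix the labels of all subintervals of length at least $\ell/K$. There are at most $A^{2K}$ ways to do this, and each determines $u^{(q)}$. We have the finite sum

$$\Pi_uy=\Pi_{u^{(q)}}y+\sum_{i\ge1}\big(\Pi_{u^{(q+i)}}y-\Pi_{u^{(q+i-1)}}y\big),\tag{6}$$

where $i$ ranges over the indices with $\ell/(K2^i)\ge\Delta$.

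The $i$-th difference is a sum over the $K2^i$ subintervals $I'$ of length $\ell/(K2^i)$. If $I''$ is the parent of $I'$, the corresponding term is

$$g_{I'}(t)=\int_{I'\cap[t_0,t]}\big[f(y(t'),\hat P_{I'}(t'))-f(y(t'),\hat P_{I''}(t'))\big]\,dt'.$$

By A1 and (5),

$$\|g_{I'}\|_*\le2L\alpha'\big(\ell/(K2^i)\big)^{s+1}.$$

The function $g_{I'}$ is determined by $I'$ and by the $i$ label increments that lead to $I'$ from its ancestor of length $\ell/K$. There are therefore at most $K(2A)^i$ possible functions.

Put $\rho=2L\alpha'\ell^{s+1}K^{-s}$, and let $V_i$ consist of all possible functions $K4^ig_{I'}/\rho$. Since $s\ge1$, the set $V_i$ lies in the unit ball. The $i$-th difference in (6) belongs to $\rho2^{-i}\operatorname{conv}V_i$. Lemma 4, together with the count of the fixed labels, gives

$$H(\mathcal F,\ C_1\ell^{s+1}K^{-\beta})\le CK,\qquad C_1=24\tau L\alpha'.$$

If $r<C_1\ell^{s+1}$, take $K$ to be the least power of two that is at least $(C_1\ell^{s+1}/r)^{1/\beta}$. Otherwise, (6) with $q=0$ shows that $\mathcal F$ has diameter at most $r$, so $H(\mathcal F,r)=0$. ∎

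We now restore the dependence on the state, at the price of a constant factor.

**Lemma 6.** *Let $Z=\{\gamma_u(t_*):u\in W(I,P)\}$. For $r>0$ and $\kappa=(\ell^{s+1}/r)^{1/\beta}$,*

$$H(Z,r)\le Cn\log(1+\kappa/n)\le C\kappa.$$

*Proof.* For continuous $y,\tilde y$, put $\omega(t)=e^{-\lambda t}\|y(t)-\tilde y(t)\|$. Then

$$e^{-\lambda t}\|\Pi_uy(t)-\Pi_u\tilde y(t)\|\le L\int_{t_0}^te^{-\lambda(t-t')}\omega(t')\,dt'.$$

Let $\|\omega\|_p$ be the norm in $L_p(I,dt/\ell)$. By Young's inequality, the right side has norm at most $(L/\lambda)\|\omega\|_p$ in this space. By Hölder's inequality, its value at $t_*$ is at most $L\|\omega\|_p$. Hence

$$\|\Pi_uy-\Pi_u\tilde y\|_*\le\frac{2L}{\lambda}\|\omega\|_p\le\frac18\|y-\tilde y\|_*.\tag{7}$$

Let $\Gamma=\{\gamma_u:u\in W(I,P)\}$. Consider a nonempty subset of $\Gamma$ of diameter at most $2r$, and choose a path $y$ in it. By (7), every $\gamma_u$ in this subset satisfies

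$$\|\gamma_u-\Pi_uy\|_*\le r/4.$$

By Lemma 5, the functions $\Pi_uy$ can be divided into at most $e^{C\kappa}$ classes of diameter at most $r/2$. The corresponding paths of our subset form classes of diameter at most $r$. Thus

$$H(\Gamma,r)\le H(\Gamma,2r)+C(\ell^{s+1}/r)^{1/\beta}.$$

Since $\Gamma$ is finite, $H(\Gamma,2^ir)=0$ for large $i$. Summing a geometric series gives $H(\Gamma,r)\le C\kappa$. By (5), it follows that $H(Z,r)\le C\kappa$ for every $r>0$.

If $\kappa\le n$, then $\kappa\le2n\log(1+\kappa/n)$ and we are done. Otherwise put $r_0=r(\kappa/n)^\beta$, so that $H(Z,r_0)\le Cn$. By the usual volume argument, a ball of radius $r_0$ in $X$ is covered by $(1+4r_0/r)^n$ balls of radius $r/2$. Therefore

$$H(Z,r)\le Cn+n\log\big(1+4(\kappa/n)^\beta\big)\le C'n\log(1+\kappa/n).\qquad∎$$

### 5.3 Convergence Rate

**Theorem 1.** *Let $X$ have dimension $n$ and type $p$ with constant $\tau$. Under A1–A3, the deterministic planner of Section 4 finds an $\epsilon$-solution with at most $e^{C\Lambda}$ queries.*

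*Proof.* Correctness is Lemma 3. We count the propagations for one duration $T$.

*Levels $j\ge j_0$.* Say that a call is *single* if its level is at least $j_0$ and $B$ has one node. Its output extends this node by controls in $W(I,P)$. For $j<J$, apply Lemma 6 with $\ell=2^{-j}$ and $r=R_j$. Since $s\ge1$, the output has at most $M_j$ nodes, where

$$\log M_j=Ck\,2^{-j/(2\beta)}.$$

At level $J$ we take $M_J=1$. If $j_0<J$, the choice of $j_0$ and (3) give

$$\sum_{j=j_0}^J\log M_j\le\frac{Ck}{1+k/n}\le C\Lambda.\tag{8}$$

If $j_0=J$, the sum is zero.

*Levels $j<j_0$.* Consider a node returned by such a call. The nested calls that produced it assign labels obeying Definition 1. Its trajectory is therefore an initial segment of a member of $W([0,1],0)$.

Apply Lemma 6 on $[0,1]$, with $r=R_j$ and with $t_*$ the right endpoint of the call's interval. Since $2^{j_0}\le2(1+k/n)^{2\beta}$, we have $\kappa\le Ck(1+k/n)^3$. The output has at most $M$ nodes, where

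$$\log M=Cn\log\big(1+C(k/n)(1+k/n)^3\big)\le C'\Lambda.\tag{9}$$

The last step uses $1+Cv(1+v)^3\le(1+v)^{C+3}$ for $v\ge0$ and $C\ge1$.

*Counting the calls.* A call on a left half inherits the input of its parent. A call on a right half receives the union of $A$ outputs. By induction, inputs at levels less than $j_0$ have at most $AM$ nodes. Inputs at level $j_0$ consequently have at most $A^2MM_{j_0}$ nodes.

Line 4 makes $(2A)^{j_0}$ calls at level $j_0$, and these split into single calls. A single call at level $j<J$ produces at most

$$A+A^2M_{j+1}\le2A^2M_{j+1}$$

single calls at level $j+1$. The number of propagations is thus at most

$$(2A^2)^{J+1}\,M\prod_{j=j_0}^JM_j.$$

By (3), $J\le C\log(1+k)\le C\Lambda$. Together with (8) and (9), this bounds the count by $e^{C\Lambda}$. The $2^J+1$ durations and the final evaluations change only the constant. ∎

For the lower bound, we construct a system that records its input in a different direction during each time window. We begin with a family of smooth inputs.

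Let $\chi(t)=(t(1-t))^{s+1}$ on $[0,1]$, and let $\chi=0$ elsewhere. Fix a rational $c_0\in(0,1]$ with $c_0|\chi'|\le1$ and $c_0|\chi^{(s)}|\le1$. For $a\in[0,1]^d$ put

$$\phi_a(t)=c_0d^{-s}\sum_{i=1}^da_i\,\chi(dt-i+1).$$

We also regard $\phi_a$ as a trajectory on $[0,1]$ whose other $m-1$ inputs are zero. It is $1$-Lipschitz, and $|\phi_a^{(s)}|\le1\le\alpha$.

Let $I_i=[(i-1)/d,i/d]$ and $w_i(t)=\operatorname{dist}(t,\mathbb R\setminus I_i)$. Since $\phi_a$ vanishes at the endpoints of $I_i$,

$$0\le\phi_a\le w_i\ \text{ on }I_i,\qquad\int_{I_i}\phi_a=ha_i,\qquad h=c_1d^{-s-1},\tag{10}$$

where $c_1=c_0\int\chi$. The following packing estimate is proved in Appendix B.

**Lemma 7.** *For $n\ge2$ and $1\le p\le2$, there are an integer $1\le d\le n-1$ and a set $Y\subset[0,h]^d$ whose pairwise $\ell_p$ distances exceed $8\epsilon$, with $\log\#Y\ge c\Lambda$.*

**Theorem 2.** *Let $n\ge2$ and $1\le p\le2$. Suppose $X$ contains vectors $v_0,\dots,v_{n-1}$ such that*

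$$\tfrac12\|a\|_p\le\Big\|\sum_ia_iv_i\Big\|\le\|a\|_p\qquad(a\in\mathbb R^n).\tag{11}$$

*Then $\log N(X,\epsilon)\ge c\Lambda$. This holds even without obstacles and with the dynamics completely known to the planner. In particular,*

$$\log N(\ell_p^n,\epsilon)=\Theta\Big(n\log\big(1+\epsilon^{-1/(s+1-1/p)}/n\big)\Big).$$

*Proof.* Take $d$ and $Y$ from Lemma 7. By (11) and the Hahn–Banach theorem, there is a linear functional $z$ on $X$ of norm at most $2$, with $z(v_0)=1$ and $z(v_i)=0$ for $i\ge1$. Define

$$f(x,u)=v_0+\sum_{i=1}^d\min\{u_1,w_i(z(x))\}\,v_i,\qquad S_{\rm free}=X,\qquad S_{\rm goal}=\{z\ge1/2\}.\tag{12}$$

At most one term of the sum is nonzero. The sum is $1$-Lipschitz in $u_1$. As a function of $z(x)$, it is continuous, $1$-Lipschitz on each window, and zero outside $[0,1]$. Hence A1 holds.

Along every path, $z(\gamma(t))=t$. By (10), the trajectory $\phi_{y/h}$ ends at

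$$x_y=v_0+\sum_{i=1}^dy_iv_i.$$

For $y\in Y$, take the cost

$$D_y(x)=\min\{2\epsilon,\ \|x-x_y\|\}.$$

This cost is nonnegative and $1$-Lipschitz. The trajectory $\phi_{y/h}$ has cost zero, so it is optimal. It has the required clearance because $z(x_y)=1$ and $\delta\le1/4$. Thus A2 and A3 hold. By (11), the open balls of radius $2\epsilon$ around the points $x_y$ are disjoint.

Consider a planner with $N$ queries. Fix its random choices, and run it with every cost evaluation returning $2\epsilon$. The evaluated points and the endpoint of its output lie in at most $N+1$ of the balls. For every other $y$, the run with cost $D_y$ is identical, and its output has cost $2\epsilon$.

The success probability, averaged over $y\in Y$, is therefore at most $(N+1)/\#Y$. So $N+1\ge\frac23\#Y$. By (3), $\Lambda\to\infty$ uniformly in $n$ as $\epsilon\to0$, and the lower bound follows. Theorem 1 supplies the upper bound for $\ell_p^n$. ∎

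All of these problems have the same dynamics, so a steering function for those dynamics does not help.

For fixed $n$, the theorem gives $N=\epsilon^{-\Theta(n)}$. For $n\ge k$ it gives $\log N=\Theta(k)$, and additional state variables change $\log N$ by at most a constant factor. Inverting this relation gives the optimal dimension-free error $\Theta((\log N)^{-\beta})$.

### 5.4 Different Sampling Strategies

A *blind planner* draws a list of piecewise constant trajectories from a distribution that does not depend on $f$, $D$ or the goal. We credit it with success if the list contains an $\epsilon$-solution. Let $N_{\rm blind}(X,\epsilon)$ be the least list size that guarantees success probability $2/3$ under A1–A3.

On problems without obstacles, the unpruned uniform planner of Papadopoulos et al. is blind, with one trajectory per node. It remains blind under any change to the distributions of nodes, inputs and integration times that does not use observed states or costs.

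**Theorem 3.** *For every $X$ of dimension at least $2$,*

$$\log N_{\rm blind}(X,\epsilon)=\Theta(\epsilon^{-1/s}),$$

*with constants independent of $X$. The lower bound holds without obstacles.*

*Proof.* For the upper bound, let $q$ be the least integer with $2^{-sq}\le\Delta$. For each $T\in\{0,\Delta,\dots,1\}$, list the controls $u^{(q)}$ of all labellings of $([0,1],0)$, rescaled to duration $T$. The list has size at most

$$(2^J+1)A^{2^{q+1}}\le\exp(C\epsilon^{-1/s}).$$

For large $C_0$, Lemma 1 and (4) show, as in Lemma 3, that it contains an $\epsilon$-solution.

For the lower bound, use Lemma 7 with $p=1$ and $n=\lceil\epsilon^{-1/s}\rceil$. By (10), $\|\phi_a-\phi_{a'}\|_{L_1}=h\|a-a'\|_1$. We obtain at least $\exp(c\epsilon^{-1/s})$ functions $\phi_a$ whose pairwise $L_1[0,1]$ distances exceed $8\epsilon$.

Choose a unit vector $v_0$, a functional $z$ with $\|z\|=z(v_0)=1$, and a unit vector $v_1\in\ker z$. For each of our functions $\phi_a$, put

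$$f_a(x,u)=v_0+|u_1-\phi_a(z(x))|\,v_1,\qquad D(x)=\|x-v_0\|,$$

with free space and goal as in (12). These problems satisfy A1–A3, and $\phi_a$ is optimal with cost zero.

A trajectory $u$ of duration $T$ ends at $Tv_0+bv_1$, where $b=\int_0^T|u_1-\phi_a|$. If its cost is at most $\epsilon$, then applying $z$ gives $1-T\le\epsilon$. The triangle inequality then gives $b\le2\epsilon$. Thus $u_1$, extended by zero, is within $3\epsilon$ of $\phi_a$ in $L_1[0,1]$.

Each trajectory therefore solves at most one of these problems. Averaging over the problems proves the lower bound. ∎

We can now say for which norms pruning improves the dimension-free rate. For an infinite-dimensional Banach space $E$, put

$$N(E,\epsilon)=\sup\{N(X,\epsilon):X\subset E\text{ a finite-dimensional subspace}\}.$$

Let $p_E\in[1,2]$ be the supremum of the numbers $p$ for which $E$ has type $p$ with some constant. The space has *nontrivial type* if $p_E>1$.

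We use the theorem of Maurey and Pisier (1976): for every $n$ and $\eta>0$, the space $E$ contains a subspace that is $(1+\eta)$-isomorphic to $\ell_{p_E}^n$.

**Theorem 4.** *For every infinite-dimensional Banach space $E$,*

$$\log N(E,\epsilon)=\epsilon^{-1/(s+1-1/p_E)+o(1)}\qquad(\epsilon\to0).$$

*If $E$ has type $p_E$, then $\log N(E,\epsilon)=\Theta(\epsilon^{-1/(s+1-1/p_E)})$. In particular, $\log N(E,\epsilon)$ has smaller order than the blind value $\epsilon^{-1/s}$ if and only if $E$ has nontrivial type.*

*Proof.* The Maurey–Pisier theorem provides vectors satisfying (11) with $p=p_E$, for every $n$. Theorem 2 with $n\ge k$ gives

$$\log N(E,\epsilon)\ge c\,\epsilon^{-1/(s+1-1/p_E)}.$$

If $E$ has type $p$, all its subspaces have type $p$ with a common constant. Theorem 1 and (3) then give

$$\log N(E,\epsilon)\le C\epsilon^{-1/(s+1-1/p)}.$$

Take $p=p_E$ if that type is attained, and otherwise let $p\uparrow p_E$. The last assertion follows because every space has type $1$. ∎

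It is standard that $\ell_p$ has best type $\min(p,2)$ for finite $p$, and that $\ell_\infty$ has only type $1$. These types are attained, which gives the table in Section 1.

## 6 Results for Explicit Problems

The cost in Theorem 2 is hidden from the planner. We now show that, under a complexity hypothesis, revealing it does not improve the dimension-free exponent.

We use the randomized Gap Exponential Time Hypothesis, or Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017), in its bounded-occurrence form. It concerns 3-CNF formulas in $d$ variables, each occurring at most $\nu$ times. It asserts that, for some integer $\nu$ and rationals $\mu,\zeta>0$, no bounded-error algorithm with running time $O(2^{\mu d})$ distinguishes satisfiable formulas from those in which every assignment violates at least $\zeta d$ clauses. Constants in this section may also depend on $\nu$ and $\zeta$.

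**Theorem 5.** *Assume Gap-ETH and fix a rational $p\in[1,2]$. Consider obstacle-free problems in the spaces $\ell_p^n$ that satisfy A1–A3 and are given by explicit piecewise linear formulas. No randomized algorithm finds a piecewise constant $\epsilon$-solution with rational data, with probability at least $2/3$ on all such problems, in time*

$$2^{o(\epsilon^{-1/(s+1-1/p)})}\cdot\operatorname{poly}(\text{input size}).$$

*Proof.* Given a formula, use the system (12) in $\ell_p^{d+1}$, with the standard basis as the vectors $v_i$. Represent a literal by a pair $(i,b)$, where $b\in\{0,1\}$ is the value of variable $i$ that makes it true. Put

$$D(x)=\frac1{\nu\lceil d^\theta\rceil}\sum_{\text{clauses }F}\ \min_{(i,b)\in F}|x_i-hb|,\qquad\epsilon=\frac{\zeta dh}{4\nu\lceil d^\theta\rceil}.$$

By the bound on occurrences and Hölder's inequality,

$$|D(x)-D(x')|\le d^{-\theta}\sum_{i=1}^d|x_i-x_i'|\le\|x-x'\|_p.$$

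Also $\epsilon=\Theta(d^{-\beta})$, so $k=\Theta(d)$.

If $a$ is a satisfying assignment, then $\phi_a$ has cost zero, and A1–A3 hold. In that case let $x$ be the endpoint of an $\epsilon$-solution, and round each $x_i/h$ to the nearer of $0$ and $1$. Every violated clause contributes at least $h/2$ to the sum defining $D(x)$. Since $D(x)\le\epsilon$, at most $\zeta d/2$ clauses are violated.

The endpoint is an integral of a piecewise linear function with rational data. It can be computed exactly in time polynomial in the lengths of the input and output.

Now run the supposed algorithm with a cutoff at its time bound. Accept if the rounded assignment violates fewer than $\zeta d$ clauses. This test accepts a satisfiable formula with probability at least $2/3$, and never accepts a formula of the other kind. It takes time $2^{o(d)}$, contradicting Gap-ETH. ∎

## 7 Summary and Discussion

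Under A1–A3, a convergence guarantee that is independent of the state dimension must be logarithmic in the number of queries. Its optimal exponent is the smoothness $s$ of the optimal control plus a term $1-1/p$ determined by the type of the norm. Blind sampling can achieve the exponent $s$, and pruning achieves the additional term. The control dimension affects only the constants.

The bounds concern the worst case and are sharp up to constant factors in $\log N$. They do not identify the exact polynomial degree in a fixed dimension. Our constants grow rapidly with $L$, and we make no claim about the practical speed of the planner.

Two questions seem natural. Our hard systems are nonlinear in the input, and the optimal exponent for control-affine systems with smooth optimal controls may be larger. Our planner also uses a different pruning radius at each time scale. We do not know whether a single shrinking radius, as proposed by Papadopoulos et al., can attain the same rate.

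## Appendix A: Entropy of a Sum of Convex Hulls

We prove Lemma 4. Let $V$ be a finite subset of the unit ball, and let $y\in\operatorname{conv}V$. Draw independent elements $Z_1,\dots,Z_M$ of $V$, each with mean $y$. Symmetrization and (2) give

$$\mathbb E\Big\|\frac1M\sum_jZ_j-y\Big\|\le\frac2M\,\mathbb E\Big\|\sum_j\pm Z_j\Big\|\le2\tau M^{-\theta}.$$

Thus $y$ is within $2\tau M^{-\theta}$ of an average of $M$ elements of $V$. The number of such averages is at most

$$\binom{\#V+M-1}{M}\le\big(e(1+\#V/M)\big)^M.$$

For $i\le\min(q,l)$, apply this to $V_i$ with $M=K2^{-i}$. Replace the terms with $i>q$ by zero. Since $\theta\le1/2$, the total error is at most

$$\sum_{i=1}^q2^{-i}\cdot2\tau(K2^{-i})^{-\theta}+2^{-q}\le6\tau K^{-\theta}.$$

The logarithm of the number of approximating points is at most

$$\sum_{i\ge1}K2^{-i}\log\big(e(1+(2G)^i)\big)\le C_GK.$$

The balls of radius $6\tau K^{-\theta}$ around these points form the required cover. ∎

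## Appendix B: Packing the Reachable Cube

We prove Lemma 7. The unit ball of $\ell_p^d$ has volume at most

$$e^d\int_{\mathbb R^d}e^{-d\|x\|_p^p}\,dx=\big(2e\,\Gamma(1+1/p)\,d^{-1/p}\big)^d\le(2e\,d^{-1/p})^d.$$

Let $Y$ be a maximal subset of $[0,h]^d$ with pairwise distances greater than $8\epsilon$. The balls of radius $8\epsilon$ around its points cover the cube. Hence, for a constant $c_2\in(0,1]$,

$$\#Y\ge\Big(\frac{c_1d^{-\beta}}{16e\,\epsilon}\Big)^d\ge(c_2k/d)^{\beta d}.$$

Choose $d=\min\{n-1,\lfloor c_2^2k/2\rfloor\}$, which is at least $1$ for small $\epsilon$. Since $k/d\ge2/c_2^2$, we have

$$c_2k/d\ge\sqrt{2k/d}\ge\sqrt{1+k/d}.$$

Therefore $\log\#Y\ge\frac12d\log(1+k/d)$.

If $d=n-1$, this is at least $\Lambda/4$. Otherwise $d\ge ck$ and $k/d\ge2$, so it is at least $ck/2\ge c\Lambda/2$ by (3). ∎
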